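# On the Shape of Consistency Curves for Average Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency score of Bendada et al. is the expected fraction of $k$ random items found among the $k$ inner-product neighbors of their average. They observed that it falls with $k$ for i.i.d. embeddings, and that centering slightly improves it on real data. We ask how much of this extends to arbitrary catalogs of $N$ items in dimension $d$.

At any fixed accuracy, every sequence of $K$ scores occurs once $N\ge e^{CK}$ and $d\ge CK^2$. The scores before and after centering can even be prescribed independently. An exponential catalog is necessary for this, and the dimension is optimal up to a factor $O(\log K)$.

Longer curves are constrained. For fixed $\varepsilon\in(0,1)$, the largest number of times that the score can rise by $\varepsilon$ as $k$ grows is $\Theta(\log^2N)$. We also determine this number in every sufficiently large dimension $d\le N$, within a factor $O(\sqrt{\log d})$.

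## 1 Introduction

A playlist, a session or a user is often represented by the mean of some item embeddings. Bendada et al. [1] proposed to evaluate this representation by checking whether the mean of $k$ random items retrieves those items. Plotting their score against $k$ gives the *consistency curve* of a catalog.

Over the range $k\le50$ that they examine, the curve decreases for i.i.d. embeddings and for two sets of SVD music embeddings. It stays flat for ALS embeddings, which they tentatively read as an advantage for large collections. They also report a small gain from centering, and leave its explanation to future work.

However, these observations concern particular distributions. They do not tell us which features of the curve follow from averaging itself. This paper addresses that question, with the following contributions:

- Firstly, we show that the beginning of the curve obeys no rule. At fixed accuracy, any $K$ values can be prescribed before centering, and any other $K$ values after it, with $e^{O(K)}$ items in dimension $O(K^2)$.
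- Secondly, we prove a restriction that holds in every dimension. A curve has only $O(\log N)$ rises of a fixed size between $k$ and $2k$.
- Thirdly, we show that in sufficiently large catalogs the curve is below any fixed level once $k$ is a large multiple of $\sqrt d$.
- Lastly, we deduce nearly matching upper and lower bounds on the number of rises, in terms of both $N$ and $d$.

Section 2 sets up the problem, and Section 3 states the results. Section 4 discusses their practical scope, and Section 5 concludes.

## 2 Problem Formulation and Evaluation

### 2.1 Preliminaries

A *catalog* $\mathcal X$ is a list of $N\ge2$ vectors in $\mathbb R^d$, called items. Its centered version $\mathcal X^c$ is obtained by subtracting the catalog mean from every item. Logarithms are natural, and $L=\log N$.

A set $\mathcal U$ of $k$ items, with average $\mu_{\mathcal U}$, *retrieves* the $k$ items $y$ with the largest scores $\langle y,\mu_{\mathcal U}\rangle$. Ties are broken by an independent uniform ordering of the catalog. The *precision* of $\mathcal U$ is the fraction of its members that it retrieves. Following [1], $\mathrm{Cons}_k(\mathcal X)$ is the expected precision of a uniformly random $k$-set.

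### 2.2 Problem Formulation

**2.2.1 Which Curves Are Possible?** We study the sequences $(\mathrm{Cons}_k(\mathcal X))_{k\le N}$ that catalogs can produce. Some increase is unavoidable, since $\mathrm{Cons}_N=1$. The question is whether a catalog can repeatedly lose and regain its consistency, and how often.

**2.2.2 Related Work.** Besides [1], retrieval from sums of random vectors is studied in hyperdimensional computing [5, 14] and in work on superposition [10]. Other work bounds the dimension needed to retrieve every $k$-set, using free queries [3, 16, 17], centroid queries [16] or linear probes [7]. These results concern random vectors or worst-case recovery. We are not aware of earlier bounds on the oscillation of expected precision for arbitrary embeddings. Proposition 1 is similar in spirit to the prescribed generalization curves of [4].

Several ideas in the proofs have earlier sources. Polygons in orthogonal planes appear in the toy models of [6], and our random rules resemble Talagrand's random formulas [13]. Proposition 2 relies on Kane's sensitivity theorem [9], and its boundary estimate is a variant of the Littlewood–Offord theorem for polytopes [11]. Proposition 3 uses a volume count related to [17], a recentering step related to [2], and the classical Welch and Halász–Montgomery arguments.

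### 2.3 Problem Evaluation

An *$\varepsilon$-rebound* is a pair of sizes $k<l$ with $\mathrm{Cons}_l-\mathrm{Cons}_k\ge\varepsilon$. We count successive rebounds, meaning pairs with $k_1<l_1\le k_2<l_2\le\cdots$. Let $R_\varepsilon(N,d)$ be the largest number of them for any catalog of $N$ items in $\mathbb R^d$.

## 3 A Theoretical Analysis of Consistency Curves

### 3.1 Setting and Assumptions

We place no restriction on the distribution of the items, their norms, or the gaps between scores. The parameters $\varepsilon,\alpha\in(0,1)$ are fixed. Positive constants $c$ and $C$ may depend on them and on nothing else. Proofs are in Appendices A to D.

### 3.2 Main Results and Interpretations

**Proposition 1.** *There is $C=C(\varepsilon)$ with the following property. Let $a,b\in[0,1]^K$, $N\ge e^{CK}$ and $d\ge CK^2$. Then some catalog $\mathcal X$ of $N$ items in $\mathbb R^d$ satisfies*
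$$|\mathrm{Cons}_k(\mathcal X)-a_k|\le\varepsilon\quad\text{and}\quad|\mathrm{Cons}_k(\mathcal X^c)-b_k|\le\varepsilon\qquad\text{for all }k\le K.$$

For example, up to size $K$, averages can be nearly perfect at even sizes and nearly useless at odd sizes, with centering exchanging the two. Neither monotonicity nor a gain from centering extends to general catalogs. The next result limits how long such behavior can last.

**Proposition 2.** *There is $C=C(\varepsilon)$ such that, in any dimension and for every $K\ge1$, a catalog of $N$ items has at most*
$$C\,L\log(1+K/L)$$
*successive $\varepsilon$-rebounds among the sizes up to $K$. It has at most $CL$ of them between any $k$ and $2k$.*

The proof uses only that items $y$ are ranked by a sum $\sum_{v\in\mathcal U}s(y,v)$. It therefore also covers Euclidean and cosine retrieval. The dimension imposes a separate restriction.

**Proposition 3.** *There is $C=C(\alpha)$ such that every catalog has $\mathrm{Cons}_k<\alpha$ whenever*
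$$k\ge C\sqrt d\qquad\text{and}\qquad L\ge C(1+d/k)\log k .$$

These two results show that Proposition 1 is nearly optimal. Suppose that a curve follows $0,1,0,1,\dots$ within $1/4$ up to a large size $K$. It has $\lfloor K/2\rfloor$ rebounds of size $1/2$, so Proposition 2 gives $N\ge e^{cK}$. Proposition 3, applied at the last even size, then gives $d\ge cK^2/\log K$.

Our main result combines these restrictions with a construction.

**Proposition 4.** *There are $c,C>0$, depending on $\varepsilon$, such that for $C\le d\le N$,*
$$c\,L\log\Big(1+\frac{\sqrt d}{L}\Big)\;\le\;R_\varepsilon(N,d)\;\le\;C\,L\log\Big(1+\frac{\sqrt d}{L}+\frac{d\log d}{L^2}\Big).$$
*The lower bound is attained by centered catalogs.*

The two sides always agree within a factor $O(\sqrt{\log d})$. They agree within a constant factor unless $\sqrt d/\log d<L<\sqrt d\log d$. In particular:

| Regime | $R_\varepsilon(N,d)$ |
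|---|---|
| $d=N$ (equivalent to unrestricted dimension) | $\Theta(\log^2N)$ |
| $\log^3N\le d\le N$ | $\Theta(\log N\cdot\log d)$ |
| $\log N\ge\sqrt d\log d$ | $\Theta(\sqrt d)$ |

## 4 From Theory to Practice

Proposition 1 shows that measurements at some collection sizes cannot, without further assumptions, certify the score at other sizes. An explanation of the gain from centering must likewise use properties of the data. Proposition 3 concerns plateaus such as the one reported for ALS embeddings: in a sufficiently large catalog, no training method can maintain a fixed level much beyond $k\approx\sqrt d$.

These are asymptotic statements with unoptimized constants, and they make no numerical prediction for the datasets of [1]. Our examples use unequal norms, small score gaps, and one outlier that sets the catalog mean. They identify features that a monotonicity theorem might need to exclude. We do not claim that trained embeddings have them.

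## 5 Conclusion

At fixed accuracy, a consistency curve can be arbitrary over its first $c\min\{\log N,\sqrt d\}$ sizes. In unrestricted dimension, it can rebound $\Theta(\log^2N)$ times and no more. We leave open the remaining factor $\sqrt{\log d}$ in Proposition 4, and whether unit-norm catalogs can oscillate as often.

# Appendix

Auxiliary notation is local to each appendix.

## A Proof of Proposition 1

### A.1 From Rules to Catalogs

Fix $m\ge K$. A *rule* is a pair $(j,J)$ with $1\le j\le K$ and $J\subseteq[m]$. It *blocks* a $k$-set $G\subseteq[m]$ if $k\ge j$ and $G\subseteq J$. For a list $\mathcal A$ of rules, let $f_k(\mathcal A)$ be the fraction of $k$-sets that no rule blocks.

**Lemma A.** *Let $\mathcal A,\mathcal B$ contain at most $r\ge1$ rules in total, and let $N\ge100m^2Kr$. Some catalog of $N$ items in $\mathbb R^{3m+2}$ satisfies, for all $k\le K$,*
$$|\mathrm{Cons}_k(\mathcal X)-f_k(\mathcal A)|\le K^2/m,\qquad|\mathrm{Cons}_k(\mathcal X^c)-f_k(\mathcal B)|\le K^2/m.$$

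*Proof.* Take mutually orthogonal unit vectors $u,v,e_1,\dots,e_m$ and planes $\Pi_1,\dots,\Pi_m$. The catalog has three parts.

- For a rule $(j,J)$, let $w=\sum_gw_ge_g$, where $w_g=2/(j-\frac12)$ for $g\in J$ and $w_g=-5K$ otherwise. Include $K$ copies of $v+w-5Ku$ if the rule is in $\mathcal A$, and $K$ copies of $v+w-5Kv$ if it is in $\mathcal B$.
- Reserve one place, and fill the remaining places with $m$ groups of equal, maximal size. Group $g$ consists of the *regular* items $v+e_g+p$, where $p$ runs over the vertices of a regular polygon on the unit circle of $\Pi_g$. The fewer than $m$ leftover items equal $v$.
- Choose the reserved item so that the catalog mean is $v-u$.

With probability at least $1-K(Kr+m)/N-K^2/(2m)\ge1-K^2/m$, the set $\mathcal U$ consists of regular items from distinct groups. Condition on this event. The set $G$ of these groups is then uniform.

Write the sum of $\mathcal U$ as $kv+T$. After centering, the sum is $ku+T$. Subtracting a common vector from all candidates does not change their order. So we may score an original item $y$ by $\langle y-v,kv+T\rangle$ before centering, and by $\langle y-v,ku+T\rangle$ after it.

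In both cases, members of $\mathcal U$ score exactly $2$, while other regular items and leftover items score less. Before centering, copies for rules of $\mathcal A$ score $\sum_{g\in G}w_g$. This exceeds $2$ if the rule blocks $G$, and is below $2$ otherwise. Copies for rules of $\mathcal B$ score at most $4k-5Kk<0$. After centering, the two lists exchange roles.

In both cases, the $N$ scores sum to at most $0$. The regular items contribute at least $kN/(2m)$ to this sum, and the copies contribute at least $-10K^2rk$. Hence the reserved item has a negative score.

The precision is therefore $0$ if the relevant list blocks $G$, and $1$ otherwise. ∎

### A.2 Choosing the Rules

Let $\lambda=\log(4/\varepsilon)$ and $\lambda_k=\min\{\lambda,\log(1/a_k)\}$, so that $|e^{-\lambda_k}-a_k|\le\varepsilon/4$. Take a small $\rho=\rho(\varepsilon)\le\varepsilon/4$, and set $m=\lceil2K^2/\rho\rceil$.

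For each $j\le K$, draw $\lfloor\lambda_j\rho^{-j}\rfloor$ independent rules $(j,J)$, placing each element in $J$ independently with probability $\rho$. The number $\nu_k$ of rules with $j\le k$ satisfies $\nu_k\rho^k\le2\lambda$ and $|\nu_k\rho^k-\lambda_k|\le(2\lambda+1)\rho$. Thus $\mathbb Ef_k=(1-\rho^k)^{\nu_k}$ is within $(2\lambda+2)\rho\le\varepsilon/4$ of $e^{-\lambda_k}$.

The indicators that two $k$-sets $G,G'$ are unblocked have covariance
$$(1-2\rho^k+\rho^{|G\cup G'|})^{\nu_k}-(1-\rho^k)^{2\nu_k}\le\nu_k\rho^k\rho^{|G'\setminus G|}.$$
Draw $G'$ one element at a time. Each element falls in $G$ with conditional probability at most $k/(m-k)\le\rho$. It follows that $\operatorname{Var}f_k\le2\lambda(2\rho)^k$.

These variances sum to at most $8\lambda\rho$. For small $\rho$, Chebyshev's inequality gives a list $\mathcal A$ with $|f_k(\mathcal A)-a_k|\le3\varepsilon/4$ for all $k\le K$. Choose $\mathcal B$ in the same way for $b$. There are at most $4\lambda\rho^{-K}$ rules, so Lemma A and padding with zero coordinates finish the proof. ∎

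## B Proof of Proposition 2

### B.1 Preliminaries

Order a finite set $\Omega$ uniformly at random, and let $V_k$ contain its first $k$ elements. Fix functions $Z_1,\dots,Z_r:\Omega\to\mathbb R$ and thresholds $a_1,\dots,a_r$, with $r\ge2$. Write $Z(V)=\sum_{v\in V}Z(v)$. Let $I_k$ indicate that $Z_y(V_k)\le a_y$ for all $y$. We use two published facts.

**(F1)** Let $f:\{0,1\}^n\to\{0,1\}$ be the indicator of an intersection of $r$ halfspaces. At a uniform input, the expected number of coordinates whose flip changes $f$ is $O(\sqrt{n\log r})$ [9].

**(F2)** The entries of a randomly permuted real vector are negatively associated, and so are increasing functions of disjoint blocks of entries [8].

By (F2), sums of such block indicators obey Hoeffding's moment generating function bound. Consider $n$ disjoint blocks of equal size, and at most $2r$ one-sided conditions that each compare some $Z_y(\text{block})$ with a constant. Then
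$$\mathbb E\max_{\text{conditions}}\big|\text{frequency among the blocks}-\text{probability}\big|=O\big(\sqrt{\log r/n}\big).\tag{1}$$

### B.2 Leaving and Re-entering a Polyhedron

**Lemma B.** *For $0<i<j<l<|\Omega|$, put $M=\min\{i,|\Omega|-l\}$ and $\gamma=((l-i)\log r/M)^{1/3}$. Then, with an absolute constant,*
$$\mathbb P(I_i=1,\ I_j=0,\ I_l=1)=O(\gamma).$$

*Proof.* We may assume that $\gamma$ is small. Set $n=\lceil\gamma^{-2}\log r\rceil$ and $W=\lfloor M/n\rfloor$. Both $\sqrt{\log r/n}$ and $(l-i)/W$ are $O(\gamma)$.

*Step 1: a drift and a scale.* We claim that each $Z=Z_y$ admits real numbers $\beta,u$ and $\sigma\ge0$ with two properties. A uniform $t$-set $A$ satisfies
$$\mathbb P(|Z(A)-t\beta|>\sigma/8)\le65t/W,\tag{2}$$
and a uniform $W$-set $B$ satisfies
$$\mathbb P(Z(B)\le u)\ge10^{-3},\qquad\mathbb P(Z(B)\ge u+\sigma/8)\ge10^{-3}.\tag{3}$$

Let $z$ be a median of $Z$ on $\Omega$. If $Z\ne z$ on at most a $1/W$ fraction of $\Omega$, take $\sigma=0$, $\beta=z$, and $u$ a median of $Z(B)$.

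Otherwise, choose $\sigma>0$ so that $\psi=\min\{1,(Z-z)^2/\sigma^2\}$ has mean $1/W$. Let $\tilde Z$ equal $Z$ where $|Z-z|\le\sigma$, and $z$ elsewhere. Let $\beta$ be its mean. Then $\mathbb P(Z(A)\ne\tilde Z(A))\le t/W$ and $\operatorname{Var}\tilde Z(A)\le t\sigma^2/W$. This proves (2).

For (3), draw distinct uniform elements $b_1,b_1',\dots,b_W,b_W'$, forming sets $B$ and $B'$. Let $Y$ be the sum of $\psi(b_s)$ over those $s$ for which $z$ lies weakly between $Z(b_s)$ and $Z(b_s')$. Then
$$\mathbb EY\ge\tfrac12,\qquad\mathbb EY^2\le2,\qquad\sum_s(Z(b_s)-Z(b_s'))^2\ge\sigma^2Y.$$
By the Paley–Zygmund inequality, the last sum is at least $\sigma^2/4$ with probability at least $1/32$.

Given the unordered pairs, $Z(B)-Z(B')$ is a Rademacher sum. Its absolute value reaches half its standard deviation with probability at least $3/16$, again by Paley–Zygmund. Hence $\mathbb P(|Z(B)-Z(B')|\ge\sigma/4)\ge3/512$. On one side of its median, $Z(B)$ therefore deviates by at least $\sigma/8$ with probability at least $3/2048$. This proves (3).

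*Step 2: the boundary is unlikely.* For $k\in\{i,l\}$, let $\partial_k$ be the event that $I_k=1$ and $Z_y(V_k)>a_y-\sigma_y/8$ for some $y$. We show that $\mathbb P(\partial_k)=O(\gamma)$.

Cut the first $nW$ positions into blocks $B_1,\dots,B_n\subseteq V_k$ of size $W$. Cut the last $nW$ positions into blocks $B_1',\dots,B_n'$, which lie outside $V_k$. Let $D$ count the indices $s$ for which exchanging $B_s$ and $B_s'$ changes $I_k$.

Condition on the unordered pairs $\{B_s,B_s'\}$ and on the rest of $V_k$. Then $I_k$ is an intersection of $r$ halfspaces in $n$ uniform bits. So $\mathbb ED=O(\gamma n)$ by (F1).

By (1), (3) and Markov's inequality, the following holds except with probability $O(\gamma)$. For every $y$, at least $n/2000$ inside blocks have $Z_y\le u_y$, and at least $n/2000$ outside blocks have $Z_y\ge u_y+\sigma_y/8$.

Suppose that this event and $\partial_k$ both hold, and take a witness $y$ for $\partial_k$. Exchanging such an inside block with such an outside block violates constraint $y$. Neither event depends on the order of the outside blocks. Averaging over that order gives $D$ a conditional mean of at least $n/2000^2$. Thus $\mathbb P(\partial_k)=O(\gamma)$.

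*Step 3: the two increments.* Let $y^*$ be the first constraint violated by $V_j$, or $1$ if there is none. Put $A=V_j\setminus V_i$ and $A'=V_l\setminus V_j$.

Given $V_j$, the set $A$ has the same law as each of $n$ disjoint blocks of size $j-i$ within the first $j$ positions. Since $y^*$ depends only on $V_j$, (1) and (2) give
$$\big|Z_{y^*}(A)-|A|\beta_{y^*}\big|\le\sigma_{y^*}/8$$
except with probability $O(\gamma)$. The same holds for $A'$, using blocks outside $V_j$.

Assume both estimates and the pattern $(1,0,1)$. If $\beta_{y^*}\le0$, then $Z_{y^*}(V_i)>a_{y^*}-\sigma_{y^*}/8$, so $\partial_i$ holds. If $\beta_{y^*}\ge0$, then $\partial_l$ holds in the same way. Step 2 completes the proof. ∎

### B.3 From Polyhedra to Consistency

Being among the top $k$ is not a convex condition, so we first smooth the rank.

Draw a uniform item $x$ and a uniform ordering of the other items. Let $\mathcal U_k$ consist of $x$ and the first $k-1$ others. Let $\rho_k$ be the number of items that $\mu_{\mathcal U_k}$ ranks ahead of $x$. Then $\mathrm{Cons}_k=\mathbb P(\rho_k<k)$. Since $x$ is a uniform member of $\mathcal U_k$ and members have distinct ranks, each value of $\rho_k$ has probability at most $1/k$.

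Put $\eta=\varepsilon/12$. Let $F$ equal $1$ on $[0,1]$, equal $0$ on $[1+\eta,\infty)$, and be linear in between. By the Weierstrass theorem, a finite sum $\sum_{s\ge0}b_se^{-st}$ is within $\eta$ of $F(t)$ for all $t\ge0$. Set $B=\sum_s|b_s|$, $m=\lceil7B/\varepsilon\rceil$, and $h=c/L$ with $c=c(\varepsilon)$ small.

A *window* is a set $[k_0,(1+h)k_0]\cap[1,(1-\varepsilon/3)N]$ with $k_0\ge2/h$. For $k$ in a window, $\mathbf 1[\rho_k<k]$ and $F(\rho_k/k_0)$ differ with probability at most $\eta+1/k_0\le2\eta$. Hence
$$\Big|\mathrm{Cons}_k-\sum_sb_sg_s(k)\Big|\le3\eta,\qquad\text{where }g_s(k)=\mathbb Ee^{-s\rho_k/k_0}.\tag{4}$$

Mark each item other than $x$ independently with probability $1-e^{-s/k_0}$. Then $g_s(k)$ is the probability that no marked item is ahead of $x$. Given $x$, the marks and the tie-breaking order, this event says that every marked $y$ satisfies
$$\sum_{v\in\mathcal U_k\setminus\{x\}}\langle y-x,v\rangle\le\langle x-y,x\rangle,$$
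strictly if $y$ wins ties against $x$. There are finitely many subset sums, so strictness can be absorbed into the threshold. Lemma B therefore applies with $r=N$. For any three sizes in a window, the pattern $(1,0,1)$ has probability $O((c/\varepsilon)^{1/3})$.

Suppose that a window contains $m$ successive rebounds $(k_t,l_t)$. An indicator with no pattern $(1,0,1)$ on their endpoints changes at most twice along them. Thus, for small $c$,
$$\sum_t|g_s(l_t)-g_s(k_t)|\le2+m(2m)^3\,O\big((c/\varepsilon)^{1/3}\big)\le3 .$$
With (4), this gives $m\varepsilon/2\le3B$, a contradiction. So each window contains fewer than $m$ rebounds.

No rebound starts above $(1-\varepsilon/3)N$, because $\mathrm{Cons}_k\ge2-N/k$. At most $\min\{K,2/h\}$ of the rebounds up to $K$ start below $2/h$. The remaining sizes up to $K$ are covered by $O(L\log(1+K/L))$ consecutive windows, and each window endpoint is interior to at most one rebound. Between $k$ and $2k$, $O(L)$ windows suffice. Both claims follow. ∎

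## C Proof of Proposition 3

We show that retrieved members must have almost equal scores. A birthday argument then shows that some member breaks this tie upward, which is a contradiction.

### C.1 Preliminaries

Assume that $\mathrm{Cons}_k\ge\alpha$. Set
$$\theta=\alpha^3/2000,\quad\delta=N^{-1/2},\quad\tau=k^{-3},\quad\Lambda=k^5,\quad p=A/k,\quad n=\lfloor\theta^2/p\rfloor,$$
where $A=A(\alpha)\ge1$ is chosen below. Implied constants depend only on $\alpha$, and the constant $C$ of the statement is chosen last. Thus $k$ is large, $n=\Theta(k)$, $d\le k^2$, and $N$ exceeds any fixed power of $k$ that we need. *Mass* refers to the uniform distribution $Q$ on items, or to $Q^2$ for pairs.

Draw $X_0,\dots,X_{k-1}$ independently from $Q$, with sum $S$. Call $i$ a *hit* if $Q\{y:\langle y,S\rangle\ge\langle X_i,S\rangle\}\le\delta$. Repetitions have probability at most $k^2/N$. Under random tie-breaking, a non-hit is retrieved with probability at most $k/(\delta N)$. So each index is a hit with probability at least $\alpha/2$.

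To *anchor at $w$* means to condition on $X_0=w$ and subtract $w$ from every item, leaving $S$ unchanged. Then $S=kw+X_1+\dots+X_{k-1}$, and $0$ is a hit exactly when $S$ belongs to
$$\mathcal K=\{s:\ Q\{y:\langle y,s\rangle\ge0\}\le\delta\}.$$

In anchored coordinates, call $x\ne0$ *$t$-flat* if, for some number $c_x$, the set
$$E_x=\{y:\ |\langle x,y\rangle-c_x|>t|x|^2\}$$
has mass at most $p$.

We use the Kolmogorov–Rogozin inequality [12]. If i.i.d. variables miss every closed interval of length $\ell>0$ with probability at least $p$, then a sum of $m$ of them lies in any such interval with probability at most $C_0/\sqrt{mp}$, for an absolute $C_0$. Choose $A$ so that this gives
$$\mathbb P\big(|\langle x,S\rangle|\le t|x|^2\ \big|\ X_1=x\big)\le\theta\quad\text{whenever }x\ne0\text{ is not }t\text{-flat}.\tag{5}$$

### C.2 Members Rarely Exceed a Hit

**Lemma C.1.** *Fix an anchor, and let $H=\{S\in\mathcal K,\ \langle X_1,S\rangle\ge-|X_1|^2\}$. There is an event $R_1$, determined by $X_1,\dots,X_n$ and independent auxiliary randomness, such that*
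$$\mathbb P(H\setminus R_1)\le5\theta,\qquad\mathbb P\big(R_1,\ S\in\mathcal K,\ \langle X_1,S\rangle\ge\tau|X_1|^2\big)\le N^{-1/10}.$$

*Proof.* *Step 1: discarding items.* We discard four sets of items.

(a) Given $s=S-X_1$, let $x'$ be a shortest item with $s+x'\in\mathcal K$, if there is one. If $s+x\in\mathcal K$ and $\langle x,s+x\rangle\ge2|x|^2$, then $\langle x,s+x'\rangle\ge0$. Such items $x$ therefore have mass at most $\delta$. By (5), discarding the items that are not $2$-flat removes probability at most $\delta+\theta$ from $H$.

(b) Discard the items $x$ with $Q\{y:|y|\le|x|\}\le p$, which have mass at most $p$. Each remaining $x$ has some $y\notin E_x$ with $|y|\le|x|$. Hence $|c_x|\le3|x|^2$, and
$$Q\{y:\ |\langle x,y\rangle|>5|x|^2\}\le p.\tag{6}$$

(c) Let $M=\lceil1/\theta\rceil$, and draw independent copies $s_1,\dots,s_M$ of $S-X_1$. Put
$$G_l=\{x:\ s_l+x\in\mathcal K,\ \langle x,s_l+x\rangle\ge-|x|^2\}.$$
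With $h=\mathbb P(H\mid X_1)$, the probability of $H\cap\{X_1\notin\bigcup G_l\}$ is on average $\mathbb E[h(1-h)^M]\le\theta$. Fix the $s_l$ so that it is at most $\theta$, and discard the items outside $\bigcup G_l$.

For a remaining item $x$, let $l$ be the first index with $x\in G_l$, and let $j=\lfloor\log_\Lambda|x|\rfloor$. Its *class* is $(l,j)$, and its *color* is $(l,j\bmod3)$. Call a pair of the same color *bad* if $\langle x,y\rangle\ge2\min\{|x|^2,|y|^2\}$.

For $x,y\in G_l$, the inequality $\langle x,y\rangle\ge2|y|^2$ implies $\langle y,s_l+x\rangle\ge0$. Since $s_l+x\in\mathcal K$, bad pairs have mass at most $2\delta$.

(d) Discard the classes of mass at most $1/\Lambda$. To bound the loss, let $z$ be their total mass within one color, and integrate the cosine $\kappa$ over pairs of their items. We have $\iint\kappa\ge0$. Cauchy–Schwarz on the eigenvalues of the second moment matrix gives the Welch bound $\iint\kappa^2\ge z^2/d$. Since $2\kappa_+\ge\kappa+\kappa^2$,
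$$\frac{z^2}{2d}\le\iint\kappa_+\le\frac1\Lambda+2\delta+\frac2{\Lambda^2}.$$
The three terms cover pairs in one class, bad pairs, and all other pairs. Over the $3M$ colors, the discarded mass is at most $\theta$.

Let $G$ be the set of remaining items. It has at most $\Lambda$ classes. We regard its complement as one more class.

*Step 2: a short description of the sample.* Take one orthogonal copy of $\mathbb R^d$ for each color. For $x\in G$ in class $(l,j)$, let $\phi(x)=\Lambda^{-j}x$, placed in the copy for its color. Set $\phi=0$ outside $G$. On $G$ we have $1\le|\phi|<\Lambda$.

Distinct classes of one color have exponents at least $3$ apart. So, for items in different classes,
$$\langle\phi(x),\phi(y)\rangle\le2/\Lambda\quad\text{unless the pair is bad}.\tag{7}$$
By (6), pairs in different classes with $|\langle\phi(x),\phi(y)\rangle|>5/\Lambda$ have mass at most $2p$.

Let $I$ be the set of $i\le n$ for which $X_i$ is in the class of $X_1$. Put $Y_i=X_i$ for $i\in I$. For the other $i\le n$, draw $Y_i$ afresh from the class of $X_i$. Then $Y_1,\dots,Y_n$ are i.i.d. with law $Q$.

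The vector $T=\sum_{i\le n}\phi(Y_i)$ lies in a ball of radius $n\Lambda$. Partition this ball into at most $(5n\Lambda^2)^{3Md}$ cells of diameter at most $1/\Lambda$. Let $D$ record the $n$ classes and the cell of $T$.

By independence and symmetry, the mutual information $\mathcal I$ between $Y_1$ and $D$ is at most $1/n$ times the entropy of $D$. Hence $\mathcal I=O((1+d/k)\log k)$. Let $\rho$ be the value of $N\,\mathbb P(Y_1=y\mid D)$ at $y=Y_1$. Then $\mathbb E\log\rho=\mathcal I$ and $\mathbb E(\log\rho)_-\le\mathbb E\rho^{-1}\le1$. Therefore
$$\mathbb P(\rho>N^{1/4})\le4(\mathcal I+1)/L\le\theta.$$

Define $R_1$ by three conditions: $X_1\in G$, $\rho\le N^{1/4}$, and $|\langle\phi(Y_1),\phi(Y_i)\rangle|\le5/\Lambda$ for all $i\in[n]\setminus I$. Then
$$\mathbb P(H\setminus R_1)\le4\theta+\delta+p+2np\le5\theta.$$

*Step 3: two samples with the same description.* Let $F$ be the event in the second claim. Condition on $D$ and on all $X_i$ with $i\notin I$, including those with $i>n$. The conditional law of $Y$ depends only on $D$. Draw two conditionally independent copies $Y,Y'$, giving sums $S,S'$ and events $F,F'$. By Jensen's inequality, $\mathbb P(F\cap F')\ge\mathbb P(F)^2$.

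Assume $F\cap F'$, and let $y=Y_1'$ have class $(l,j)$. If $y$ forms no bad pair with any $Y_i$, then (7) and the definition of $R_1$ give
$$\begin{aligned}\Lambda^{-2j}\langle y,S-S'\rangle&=\langle\phi(y),T-T'\rangle-\sum_{i\in[n]\setminus I}\langle\phi(y),\phi(Y_i)-\phi(Y_i')\rangle\\&\ge-\frac{|\phi(y)|+7n}{\Lambda}\ \ge\ -\tau|\phi(y)|^2.\end{aligned}$$
Thus $\langle y,S\rangle\ge\langle y,S'\rangle-\tau|y|^2\ge0$, while $S\in\mathcal K$.

Whether or not it forms a bad pair, $y$ therefore lies in a set determined by the first copy, of expected mass at most $(2n+1)\delta$. On $F'$, the value taken by $y$ has conditional probability at most $N^{-3/4}$. It follows that $\mathbb P(F)^2\le N^{1/4}(2n+1)\delta\le N^{-1/5}$. ∎

For $i\le n$, define $R_i$ by exchanging the indices $1$ and $i$.

### C.3 Flat Items Have Positive Interactions

Fix an anchor. From now on, *flat* means $\tau$-flat, and $c_x,E_x$ refer to $t=\tau$.

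Call $y$ a *hub* if $Q\{x\text{ flat}:y\in E_x\}>p/\theta$. Hubs have mass at most $\theta$. For flat $x$, put
$$P_x=\{y\text{ not a hub}:\ \langle x,y\rangle-c_x>k\tau|x|^2\}\subseteq E_x.$$
For other $x$, put $P_x=\emptyset$. Call a flat item *poor* if $Q(P_x)<q$, where $q=2/(\theta n)^2$. Call a pair *spread* if $|x-x'|\ge\max\{|x|,|x'|\}$.

**Lemma C.2.** *Spread pairs of poor items have mass at most $10\theta$.*

*Proof.* Let $B$ be the set of poor items that are not hubs. We may assume that $Q(B)>2\theta$. Let $B_0$ consist of its $\lceil\theta N\rceil$ shortest items, with mean $\mu$ and largest norm $r$. Put $B_1=B\setminus B_0$.

For $x\in B$, the set $E_x$ cannot contain $B_0$, so $|c_x|\le r|x|+\tau|x|^2$. Averaging over $B_0$ gives
$$|\langle x,\mu\rangle-c_x|\le\tau|x|^2+2(p/\theta)\,r|x|.$$
An item $y\in B_1$ lies in $E_x$ for an $O(1/k)$ fraction of the $x\in B_0$. So both $\langle\mu,y\rangle$ and $|\mu|^2$ are within $O(r|y|/k)$ of the average of $c_x$ over $B_0$.

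For $x\in B_1$, put $z_x=(x-\mu)/|x|$, so that $|z_x|\le2$. For $x,y\in B_1$ with $|x|\le|y|$, these estimates give
$$\langle z_x,z_y\rangle=\frac{\langle x,y\rangle-c_x}{|x||y|}+O(1/k).$$
Hence some $\beta=O(1/k)$ has two properties on $B_1$:

- For each $x$, the items $y$ with $|\langle z_x,z_y\rangle|>\beta$ have mass at most $2p/\theta$.
- The symmetric graph $\Gamma$ of pairs with $\langle z_x,z_y\rangle>\beta$ has mass at most $2q$.

Remove the items whose $\Gamma$-neighborhood has mass above $2q/\theta$. They have mass at most $\theta$. All integrals below are over the rest of $B_1$, with respect to $Q$.

Fix a remaining $x$. Let $a(y)=-\langle z_x,z_y\rangle$ when this exceeds $\beta$, and $a(y)=0$ otherwise. Put $v=\int a^2=-\langle z_x,\int a(y)z_y\rangle$. Then
$$\frac{v^2}{4}\le\Big|\int a(y)z_y\Big|^2\le\beta\Big(\int a\Big)^2+4\iint_\Gamma a(y)a(y')\le\frac{2\beta p+8q}{\theta}\,v.$$
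So $v=O(k^{-2})$. The other entries contribute at most $\beta^2+32q$ to $\iint\langle z_x,z_y\rangle^2$. The Welch bound now gives
$$\Big(\int|z_x|^2\Big)^2\le d\iint\langle z_x,z_y\rangle^2=O(d/k^2)\le\theta^2/16,$$
where the last step uses $k\ge C\sqrt d$.

The remaining items with $|z_x|\ge1/2$ therefore have mass at most $\theta$. Counting hubs, $B_0$ and the removed items as well, all poor items outside a set of mass $5\theta$ satisfy $|x-\mu|<|x|/2$. No two such items form a spread pair. ∎

### C.4 The Birthday Argument

We first choose the anchor. By exchangeability and Jensen's inequality, $0,1,2$ are all hits with probability at least $(\alpha/2)^3-3/k$. With probability at least $74\theta$, they are all hits and $X_1X_2$ is a longest side of the triangle $X_0X_1X_2$.

Apply Lemma C.1 with each of two indices as the anchor. For $i\in\{1,2\}$, the probability that $0$ and $i$ are hits and
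$$|\langle X_i-X_0,S\rangle|\ge\tau|X_i-X_0|^2$$
is at most $12\theta$. Hence, for some anchor, the following event has probability at least $50\theta$: $S\in\mathcal K$, the pair $(X_1,X_2)$ is spread, and $|\langle X_i,S\rangle|<\tau|X_i|^2$ for $i=1,2$. Fix this anchor.

Requiring $R_1$ and $R_2$ costs at most $10\theta$. Requiring both items to be flat costs at most $2\theta$, by (5). Requiring one of them not to be poor costs at most $10\theta$. By symmetry,
$$\mathbb P\big(S\in\mathcal K,\ R_1,\ X_1\text{ flat},\ Q(P_{X_1})\ge q,\ \langle X_1,S\rangle\ge-\tau|X_1|^2\big)\ge14\theta.\tag{8}$$

Call $X_{n+1},\dots,X_{2n}$ the *late* items, and let $S^\circ$ be $S$ minus their sum. An index $i\le n$ is *ready* if $R_i$ holds, $X_i$ is flat, and
$$\langle X_i,S^\circ\rangle+nc_{X_i}\ge-(n+1)\tau|X_i|^2,\qquad Q\Big(P_{X_i}\setminus\bigcup_{j\le n,\,j\ne i}P_{X_j}\Big)\ge q/2.$$
Readiness does not depend on the late items.

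Consider $i=1$ on the event in (8). The first inequality holds unless a late item lies in $E_{X_1}$, which has probability at most $np\le\theta$. No element of $P_{X_1}$ is a hub, so each lies in another $P_{X_j}$ with probability at most $np/\theta\le\theta$. By Markov's inequality, the second inequality fails with probability at most $2\theta$.

Thus $\mathbb P(S\in\mathcal K,\ 1\text{ is ready})\ge11\theta$. Averaging over indices gives
$$\mathbb P(S\in\mathcal K,\ \text{at least }\theta n\text{ indices are ready})\ge10\theta.\tag{9}$$

Condition on everything except the late items, and suppose that at least $\theta n$ indices are ready. The union $V$ of their sets $P_{X_i}$ has mass between $\theta nq/2$ and $np\le1/2$. Some late item falls in $V$, except with probability $e^{-\theta n^2q/2}\le\theta$.

Condition further on the position and value of the first such item, and choose a ready $i$ whose set $P_{X_i}$ contains it. Each other late item has law $Q$, or $Q$ conditioned to avoid $V$. So they all avoid $E_{X_i}$, except with probability $2np\le\theta$. In that case,
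$$\langle X_i,S\rangle\ge\big(k-(n+1)-(n-1)\big)\tau|X_i|^2\ge\tau|X_i|^2.$$

By (9), with probability at least $8\theta$ we have $S\in\mathcal K$ and an index $i\le n$ that satisfies both $R_i$ and this inequality. Lemma C.1 bounds the same probability by $nN^{-1/10}<\theta$. This contradiction proves Proposition 3. ∎

## D Proof of Proposition 4

### D.1 Upper Bound

Fix the tie-breaking order, and append each item's position in it as an extra coordinate. Every retrieved set is then cut out by a halfspace, so these sets form a family of VC dimension at most $d+2$. For such a family, the empirical measure of $k$ i.i.d. samples has expected uniform error $O(\sqrt{d/k})$ [15, Section 8.3].

The same bound holds without replacement. Indeed, complete the distinct values of an i.i.d. sample at random to a $k$-set $\mathcal U$. Given $\mathcal U$, the expected empirical measure is uniform on $\mathcal U$, so Jensen's inequality applies. Every retrieved set has mass $k/N$, and therefore
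$$|\mathrm{Cons}_k-k/N|=O(\sqrt{d/k}).$$

This error is at most $\varepsilon/4$ for $k\ge C_1d$, with a suitable $C_1=C_1(\varepsilon)$. A rebound starting in that range has length at least $\varepsilon N/2$. So all but $2/\varepsilon+1$ rebounds end at a size $l\le C_1d$.

At such an endpoint, $\mathrm{Cons}_l\ge\varepsilon$. Proposition 3 then gives $l=O(\sqrt d+d\log d/L)$. Apply Proposition 2 with this value of $K$.

### D.2 Lower Bound

Let $\eta=(1-\varepsilon)/8$ and $\lambda=\log(1/\eta)$. Choose $B$ so that $2\lambda\sum_{u\ge1}e^{-Bu/4}\le\eta$. Set
$$h=B/L,\qquad K=\lfloor\min\{c\sqrt d,N^{1/10}\}\rfloor,\qquad m=\lceil K^2/\eta\rceil,$$
with $c$ small enough that $3m+2\le d$.

Define $j_1=1$, $l_t=\lceil(1+h)j_t\rceil$ and $j_{t+1}=l_t+1$. Then $j_{t+1}+2/h\le(1+h)(j_t+2/h)$. Since $C\le d\le N$, the number $T$ of indices with $l_t\le K$ satisfies
$$T=\Omega\big(L\log(1+K/L)\big)=\Omega\big(L\log(1+\sqrt d/L)\big).$$

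For each $t\le T$, draw $\lceil\lambda N^{1/4}\rceil$ independent rules $(j_t,J)$. Each element of $[m]$ is placed in $J$ independently with probability $N^{-1/(4j_t)}$. A given $j_t$-set is then unblocked with probability at most $e^{-\lambda}=\eta$.

An $l_t$-set can be blocked only by rules with index $s\le t$. For these, $l_t/j_s\ge1+(t-s+1)h$. The set is therefore blocked with probability at most
$$\sum_{s\le t}2\lambda N^{1/4}N^{-l_t/(4j_s)}\le2\lambda\sum_{u\ge1}e^{-Bu/4}\le\eta.$$

Apply Lemma A with this list as both $\mathcal A$ and $\mathcal B$. Its size condition holds because $m^2Kr=O(K^6N^{1/4})=o(N)$. For each $t$,
$$\mathbb E\big[1-\mathrm{Cons}_{l_t}(\mathcal X^c)+\mathrm{Cons}_{j_t}(\mathcal X^c)\big]\le4\eta=(1-\varepsilon)/2.$$
By Markov's inequality, $(j_t,l_t)$ is an $\varepsilon$-rebound with probability at least $1/2$. Some choice of rules therefore gives a centered catalog with at least $T/2$ successive rebounds. ∎
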